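\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Nash equilibria of random games of polynomials]{On the existence and the number of Nash equilibria for random games of polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

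\begin{abstract}
A generic \emph{Nash equilibrium problem} of polynomials can be solved by computing all complex KKT points and discarding those that are not global equilibria. We determine how many points survive for a typical nonconvex problem. Each player minimizes an independent Gaussian form over a sphere, the degrees are fixed, and the dimensions grow. An explicit number $r$, which depends only on the degrees, separates two regimes. If $r<1$, the number of equilibria modulo sign symmetries is asymptotically Poisson. If $r>1$, there are exponentially many equilibria with probability tending to one, and we find the exponent. For two players with objectives of bidegree $(d,d)$, the probability that an equilibrium exists tends to $1$ when $3\le d\le 6$. When $d\ge7$, it tends to $1-e^{-1}$ for even $d$ and to $1-e^{-1/2}$ for odd $d$.
\end{abstract}
\maketitle

\section{Introduction}

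Consider $N\ge2$ players, where player $i$ chooses a unit vector $x_i\in\re^{n_i+1}$. Put
\[
x:=(x_1,\dots,x_N),\qquad X:=S^{n_1}\times\cdots\times S^{n_N},\qquad n:=n_1+\cdots+n_N,
\]
and let $x_{-i}$ list the choices of the opponents of player $i$. A \emph{Nash equilibrium} (NE) is a point $z\in X$ such that every $z_i$ is a global minimizer of
\begin{equation}\label{eq:NEP}
\left\{\begin{array}{cl}
\min\limits_{x_i\in\re^{n_i+1}} & f_i(x_i,z_{-i})\\
\mathit{s.t.} & 1-x_i^\top x_i=0.
\end{array}\right.
\end{equation}
For polynomial objectives this is a \emph{Nash equilibrium problem} (NEP) \emph{of polynomials} \cite{NT}. Strategies are pure and \eqref{eq:NEP} is nonconvex, so an NE need not exist. We study the Gaussian (Kostlan) objectives
\begin{equation}\label{eq:model}
f_i(x):=n_i^{-1/2}\,\ip{G_i}{x_1^{\otimes d_{i1}}\otimes\cdots\otimes x_N^{\otimes d_{iN}}},
\end{equation}
where all entries of the tensors $G_1,\dots,G_N$ are independent standard normal variables. Throughout, $N$ and the positive integers $d_{ij}$ are fixed, $n\to\infty$, and
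\begin{equation}\label{eq:assume}
p_i:=d_{ii}\ge3,\qquad s_i:=\sum\nolimits_{j\ne i}d_{ij}\ge3,\qquad n_i/n\to\alpha_i>0 .
\end{equation}
The number of NEs is denoted by $Z$.

Lee and Tang \cite{LT} solve generalized NEPs of polynomials in two stages. A polyhedral homotopy produces the complex KKT points, and semidefinite relaxations then test them for global optimality. For generic dense data, they prove that the number of paths, a mixed volume, equals the algebraic degree found by Nie, Ranestad and Tang \cite{NRT}. This describes the output of the first stage, but not that of the second. In \cite[Example~5.1]{LT}, two games have $252$ complex KKT tuples each, and one has four NEs while the other has none. Lee and Tang also run their method on nonconvex problems with random coefficients. We ask what the answer to such a problem looks like: does an equilibrium usually exist, and how many paths end at one?

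For finite games with independent, identically and continuously distributed payoffs, the number of pure NEs is asymptotically Poisson with mean one \cite{GGN,Dresher,Powers}. See \cite{RS,DDM} for correlated payoffs and for games on graphs, and \cite{McL,MB} for the mean number of mixed NEs. The counts of pure NEs rely on independence between the payoffs at different profiles, which a polynomial does not have. For a single random polynomial, critical points and minima are studied in \cite{DM,ABC,SZ}. For random vector fields, a transition from boundedly many to exponentially many zeros is known on average \cite{FK,Fyo}; see \cite{LLR} for recent work on the typical number. Zeros of a vector field correspond to real KKT points, which always exist on spheres of even dimension and carry no guarantee of global optimality. We know of no earlier result that gives the probability of existence, or the typical number, of global NEs for a random nonconvex game of polynomials. The results of this paper are the following.
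\begin{itemize}
\item We find a sharp threshold $r=1$ for the existence of NEs (Theorem~\ref{thm:main}). Here $r$ is the spectral radius of an explicit $N\times N$ matrix built from the degrees. It does not depend on the proportions $\alpha_i$.
\item For $r<1$, the number of NEs modulo sign symmetries converges to a Poisson law with explicit mean. Existence and nonexistence both have positive limiting probability.
\item For $r>1$, with probability tending to one there are $e^{\Xi n+o(n)}$ NEs, for an explicit $\Xi>0$. This concerns the typical game and not merely an average.
\item For two players with all $d_{ij}=d$, the threshold lies between $d=6$ and $d=7$.
\end{itemize}
Section~\ref{sc:pre} collects the tools. Section~\ref{sc:main} states the main theorem and proves the upper bounds. Section~\ref{sc:exist} produces the equilibria and completes the proof. Section~\ref{sc:ex} gives examples.

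\section{Preliminaries}\label{sc:pre}

The letters $c,C$ denote positive constants independent of $n$, and estimates are meant for large $n$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mu$ for the uniform probability measure on $X$. Spectral distributions of symmetric matrices are compared in the bounded Lipschitz distance.

\subsection{Optimality conditions for random NEPs}
The \emph{slice} of player $i$ at $x$ is the form $F_i^x:=f_i(\cdot,x_{-i})$ on $S^{n_i}$. The real KKT points are the zeros of the tangent vector field $\Phi(x):=(\operatorname{grad}F_i^x(x_i))_{i}$. In orthonormal frames its covariant derivative is
\[
J(x)=H(x)+B(x).
\]
Here $H(x)$ is block diagonal, and its blocks $H_i(x)$ are the spherical Hessians of the $F_i^x$ at $x_i$. The matrix $B(x)$ has zero diagonal blocks, and $B_{ij}(x)$ consists of the mixed derivatives of $f_i$ in $x_i$ and $x_j$. We put $\Delta(x):=\det(I+H(x)^{-1}B(x))$.

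A \emph{standard form} of degree $p$ on $S^m$ is $F(y)=m^{-1/2}\ip{G}{y^{\otimes p}}$ with $G$ standard Gaussian. Almost surely it is a Morse function, with one minimizer if $p$ is odd and one antipodal pair of minimizers if $p$ is even. (The convex function $-\min F$ of $G$ is differentiable almost everywhere.) The following facts are read off from the covariance $\Ex f_i(x)f_i(x')=n_i^{-1}\prod_j\ip{x_j}{x_j'}^{d_{ij}}$.
\begin{enumerate}
\item[(P1)] Each $F_i^x$ is a standard form of degree $p_i$. The coefficient tensors of $F_i^x$ and $F_i^{x'}$ have cross covariance $\rho_i I$, where $\rho_i=\prod_{j\ne i}\ip{x_j}{x_j'}^{d_{ij}}$.
\item[(P2)] The tangential derivatives of $f_i(\cdot,x_{-i})$ in $x_{-i}$ are independent of $F_i^x$. For each $y\in S^{n_i}$, the matrices $B_{ij}(y,x_{-i})$, $j\neq i$, have independent centered Gaussian entries of variance $p_id_{ij}/n_i$.
\item[(P3)] The law of the game is unchanged if each $f_i$ is composed with an orthogonal map in its own variable $x_i$ only.
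\item[(P4)] At a fixed point $y$, the gradient of a standard form is $\mc N(0,\frac pm I)$ and is independent of the value and the Hessian. The Hessian is $a_pW+pE\,I$. Here $a_p:=\sqrt{p(p-1)}$, the variable $E=-F(y)$ is $\mc N(0,1/m)$, and $W$ is an independent GOE matrix with off-diagonal variance $1/m$.
\end{enumerate}
We use the Kac--Rice formula \cite[Chapter~6]{AW}:
\[
\Ex\sum_{\Phi(x)=0}\psi(x,f)=\int_X \mathrm{dens}_{\Phi(x)}(0)\;\Ex\big[\,|\det J(x)|\,\psi(x,f)\,\big|\,\Phi(x)=0\big]\,d\vol(x).
\]
Our Gaussian spaces are finite dimensional, so this is an instance of the coarea formula and holds for every measurable $\psi\ge0$.

\subsection{Gaussian inequalities}
\begin{theorem}[{\cite[Theorem~1]{CDP}}]\label{thm:CDP}
Let $g_1,\dots,g_k$ be standard Gaussian vectors that are jointly Gaussian, with joint covariance between $(1-\rho)I$ and $(1+\rho)I$. For measurable $\psi_l\ge0$,
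\[
\prod_l\big(\Ex\,\psi_l(g_l)^{1-\rho}\big)^{\frac1{1-\rho}}\le \Ex\prod_l\psi_l(g_l)\le\prod_l\big(\Ex\,\psi_l(g_l)^{1+\rho}\big)^{\frac1{1+\rho}},
\]
where the lower bound is used only for $\rho<1$.
\end{theorem}

Let $\mathsf N$ be the standard normal distribution function. Ehrhard's inequality \cite{Ehr} implies that $t\mapsto\mathsf N^{-1}(\Pb(h\le t))$ is concave whenever $h$ is a convex function of a Gaussian vector. We also use two standard estimates for the GOE matrix $W$ \cite{AGZ}. For fixed $\theta>0$, we have $\Pb(\|W\|>2+\theta)\le e^{-cm}$, and the spectral distribution of $W$ is farther than $\theta$ from the semicircle law with probability at most $e^{-cm^2}$.

\subsection{Minima of random forms}
The function
\[
\chi(\zeta):=\frac{(1+\zeta)\log(1+\zeta)-\zeta}{\zeta^2}=\int_0^1\frac{1-t}{1+t\zeta}\,dt
\]
decreases from $1/2$ to $0$ on $(0,\infty)$. For $p\ge3$, define $\zeta_p,\kappa_p,E_p$ by
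\begin{equation}\label{eq:const}
\chi(\zeta_p)=\frac1p,\qquad \kappa_p:=\zeta_p-p+2,\qquad E_p:=\frac{p+\zeta_p}{\sqrt{p(1+\zeta_p)}}.
\end{equation}
Let $\Psi_p(\beta):=0$ for $0\le\beta\le\kappa_p$, and
\begin{equation}\label{eq:Psi}
\Psi_p(\beta):=\log(p+\beta-1)-E_p^2\,\frac{p+\beta-2}{2p+\beta-2}\qquad(\beta>\kappa_p).
\end{equation}
Let $\xi$ have the semicircle law on $[-2,2]$. For $E>2a_p/p$, let $\nu_{p,E}$ be the law of $a_p\xi+pE$, and put
\[
\Theta(E):=\frac{1-\log p-E^2}{2}+\int\log h\,d\nu_{p,E}(h).
\]

\begin{lemma}\label{lm:semi}
We have $\kappa_p>0$ and $E_p>2a_p/p$. The function $\Theta$ is strictly decreasing and $\Theta(E_p)=0$. For $\nu_p:=\nu_{p,E_p}$,
\begin{equation}\label{eq:var}
\int\frac{p}{h^2}\,d\nu_p=\frac1{\kappa_p},\qquad
\Psi_p(\beta)=\max_{y\ge0}\Big\{\int\log\Big(1+\frac{\beta py}{h^2}\Big)d\nu_p-y\Big\}.
\end{equation}
The maximizer is $y=\beta\Psi_p'(\beta)$. It is nondecreasing in $\beta$, and it is positive exactly when $\beta>\kappa_p$.
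\end{lemma}
\begin{proof}
For $z=g+1/g$ with $0<|g|<1$ and $\operatorname{Re}z>2$, the function $L(z):=\Ex\log(z+\xi)$ satisfies
\[
L=g^2/2-\log g,\qquad L'=g,\qquad -L''=g^2/(1-g^2).
\]
Take $z=pE/a_p$ and write $g^2=(p-1)/(1+\zeta)$ with $\zeta>p-2$. Substitution gives
\[
E^2=\frac{(p+\zeta)^2}{p(1+\zeta)},\quad 2\Theta(E)=\frac{\zeta^2}{1+\zeta}\Big(\chi(\zeta)-\frac1p\Big),\quad \Theta'(E)=\frac{a_p}{p}\Big(\frac g{p-1}-\frac1g\Big)<0.
\]
As $\zeta\downarrow p-2$, we get $2\Theta\to\log(p-1)-2(p-2)/p>0$, so $\zeta_p>p-2$. This proves the first assertions. From now on $E=E_p$. The first integral in \eqref{eq:var} is $-L''(z)/(p-1)=1/\kappa_p$.

The expression in braces is strictly concave in $y$ for $\beta>0$, with slope $\beta/\kappa_p-1$ at $0$. So the maximizer is $0$ for $\beta\le\kappa_p$. Otherwise it is the solution of
\begin{equation}\label{eq:stat}
\int\frac{\beta p}{h^2+\beta py}\,d\nu_p=1,
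\end{equation}
which increases with $\beta$. Put $w^2=\beta y/(p-1)$, and write $z+\mathrm iw=g+1/g$ with $g=\varrho e^{-\mathrm i\vartheta}$. Since $\Ex|z+\mathrm iw+\xi|^{-2}=\varrho^2/(1-\varrho^2)$, equation \eqref{eq:stat} gives $\varrho^2=(p-1)/(p+\beta-1)$ and $y=(1-\varrho^2)\sin^2\vartheta$. The maximum is therefore
\[
2\operatorname{Re}L(z+\mathrm iw)-y-2L(z)=-\log\varrho^2-1+\frac{z^2\varrho^2}{1+\varrho^2}-2L(z).
\]
From $\Theta(E_p)=0$ we have $2L(z)=E_p^2-1-\log(p-1)$, which yields \eqref{eq:Psi}. The envelope theorem and \eqref{eq:stat} give $\beta\Psi_p'(\beta)=y$.
\end{proof}

Thus $-E_p$ is the ground state energy of the spherical $p$-spin model \cite{ABC}. The one deep input of this paper is the following theorem of Subag and Zeitouni.

\begin{theorem}[{\cite[Theorem~1 and Corollary~2]{SZ}}]\label{thm:SZ}
Let $F$ be a standard form of degree $p\ge3$ on $S^m$. There are numbers $E_{p,m}\to E_p$ with the following property. The critical values of $\sqrt{m(m+1)}\,(F+E_{p,m})$, with antipodal pairs counted once for even $p$, converge in distribution to a Poisson process of intensity $e^{c_pt}dt$, where $c_p>0$. The smallest of them also converges in distribution.
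\end{theorem}

\section{A threshold for the number of NEs}\label{sc:main}

A sign vector $\gamma\in\{\pm1\}^N$ acts on $X$ by $\gamma x=(\gamma_1x_1,\dots,\gamma_Nx_N)$, and it multiplies $f_i$ by $\prod_j\gamma_j^{d_{ij}}$. Let $\Gamma$ be the group of sign vectors that fix every $f_i$. It acts freely on the set of NEs. Let $N_0$ be the number of players with $p_i$ even, and put
\[
\lambda:=2^{N_0}/|\Gamma|.
\]
Let $r$ be the spectral radius of the $N\times N$ matrix $R$ with
\[
R_{ii}:=0,\qquad R_{ij}:=d_{ij}/\kappa_{p_i}\quad(j\ne i).
\]
Finally, let
\begin{equation}\label{eq:Xi}
\Xi:=\frac12\min_{u\in(0,\infty)^N}\sum_{i=1}^N\alpha_i\Psi_{p_i}(\beta_i(u)),\qquad \beta_i(u):=\sum_{j\ne i}d_{ij}\frac{u_j}{u_i}.
\end{equation}
The minimum is attained, because $\Psi_p\ge0$ and $\Psi_p(\beta)\to\infty$ as $\beta\to\infty$.

\begin{theorem}\label{thm:main}
Consider the NEP \eqref{eq:NEP} with the objectives \eqref{eq:model}, and assume \eqref{eq:assume}.
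\begin{enumerate}
\item[(i)] If $r<1$, then $Z/|\Gamma|$ converges in distribution to the Poisson law with mean $\lambda$. In particular, the probability that an NE exists tends to $1-e^{-\lambda}$.
\item[(ii)] If $r>1$, then $\Xi>0$ and $n^{-1}\log Z\to\Xi$ in probability. In particular, the probability that an NE exists tends to $1$.
\end{enumerate}
\end{theorem}

The proof will show what $R$ means. If each player $j$ moves by a tiny vector of squared length $\omega_j$ in a fixed direction, then the best response of player $i$ typically moves by a vector of squared length $(R\omega)_i$. So equilibria are abundant when best responses amplify small changes.

From now on $r\ne1$. We fix $u$ to be a Perron vector of $R$ if $r<1$, and a minimizer in \eqref{eq:Xi} if $r>1$. Write $\beta_i:=\beta_i(u)$. When $r<1$ we have $\beta_i=r\kappa_{p_i}$, so $\Psi_{p_i}(\beta_i)=0$.

\subsection{Best responses}
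We first show that no choice of the opponents raises a player's optimal value noticeably above $-E_{p_i}$. The use of Ehrhard's inequality follows Paouris and Valettas \cite{PV}. See \cite{HS} for finer large deviation results on ground states.

\begin{lemma}\label{lm:Omega}
There are a constant $K$ and a sequence $\delta_n\downarrow0$ such that the following event $\Omega$ has probability at least $1-Ce^{-n}$. For every $i$ and every $x\in X$, the Euclidean derivatives of $f_i$ at $x$ of orders $0,\dots,3$ have norm at most $K$, and $\min F_i^x\le -E_{p_i}+\delta_n$.
\end{lemma}
\begin{proof}
By a union bound over nets, the multilinear form $G_i$ has norm at most $C\sqrt n$ with probability at least $1-e^{-n}$. This gives the bounds on the derivatives.

Let $F$ be a standard form on $S^m$ and let $h:=-\sqrt m\,(\min F+E_{p,m})$. Then $h$ is convex in the coefficients, and $h\to0$ in probability by Theorem~\ref{thm:SZ}. Fix $\theta>0$. For large $m$, the concave function $\mathsf N^{-1}(\Pb(h\le t))$ is at most $-1$ at $t=-\theta$ and at least $1$ at $t=\theta$. Hence $\Pb(h\le-t)\le\mathsf N(-t/\theta)$ for $t\ge\theta$. As $\theta$ is arbitrary, for each $\eps>0$,
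\[
m^{-1}\log\Pb(\min F>-E_p+\eps)\to-\infty .
\]
Given the derivative bounds, $x\mapsto\min F_i^x$ is $C$-Lipschitz, and $X$ has an $\eps$-net of size $(C/\eps)^{Cn}$. Take a union bound and let $\eps\to0$ slowly.
\end{proof}

Put $c_0:=\frac12\min_i(p_iE_{p_i}-2a_{p_i})>0$. In the rest of this subsection $(p,m)=(p_i,n_i)$. A form $F$ of degree $p$ on $S^m$ is \emph{admissible} if its derivatives of orders $0,\dots,3$ have norm at most $K$ on the sphere and $\min F\le-E_p+\delta_n$. On $\Omega$ all slices are admissible. An admissible form is \emph{$\eps$-regular} if its Hessian $H_F$ at a minimizer satisfies $H_F\succeq c_0I$ and has spectral distribution within $\eps$ of $\nu_p$.

For a positive definite $m\times m$ matrix $H$ with eigenvalues $h_a$, put $t_a:=p/(mh_a^2)$ and
\begin{equation}\label{eq:D}
D_\beta(H):=\sum_{k}k!\,e_k(\beta t)=m\int_0^\infty e^{-my}\det(I+\beta pyH^{-2})\,dy,
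\end{equation}
where $e_k$ is the $k$th elementary symmetric polynomial.

\begin{lemma}\label{lm:one}
Let $F$ be a standard form. For fixed $\beta\ge0$ and $\eps>0$ there is $c>0$ such that
\begin{align*}
\Ex\big[D_\beta(H_F)^{1/2};\ F\text{ admissible}\big]&\le e^{m\Psi_p(\beta)/2+o(m)},\\
\Ex\big[D_\beta(H_F)^{1/2};\ F\text{ admissible, not $\eps$-regular}\big]&\le e^{m\Psi_p(\beta)/2-cm}.
\end{align*}
\end{lemma}
\begin{proof}
Bound the contribution of the global minimizer by a sum over local minimizers, and apply the Kac--Rice formula with (P4). The first expectation is at most
\[
e^{\frac m2(1-\log p)+o(m)}\int_{E_p-\delta_n}^{K}e^{-mE^2/2}\,\Ex\big[\det H\cdot D_\beta(H)^{1/2};\ 0\prec H\preceq CI\big]\,dE,
\]
where $H=a_pW+pE\,I$. Here
\[
(\det H)^2D_\beta(H)=m\int_0^\infty e^{-my}\det(H^2+\beta pyI)\,dy\le e^{Cm}.
\]
We may therefore discard events of superexponentially small probability, and assume that the spectral distribution of $W$ is within $o(1)$ of the semicircle law. Large $y$ contribute negligibly. For bounded $y$, we bound $\log(h^2+\beta py)$ by the Lipschitz function $\log(\max\{h,c_0\}^2+\beta py)$. The two agree on the support of $\nu_{p,E}$. So, uniformly,
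\begin{multline*}
\frac1m\log\big(\det H\cdot D_\beta(H)^{1/2}\big)\\
\le\int\log h\,d\nu_{p,E}+\frac12\max_{y\ge0}\Big\{\int\log\Big(1+\frac{\beta py}{h^2}\Big)d\nu_{p,E}-y\Big\}+o(1).
\end{multline*}
The maximum is continuous and nonincreasing in $E$, so it is at most $\Psi_p(\beta)+o(1)$. The first expectation is thus at most
\[
e^{m\Psi_p(\beta)/2+o(m)}\int_{E_p-\delta_n}^Ke^{m\Theta(E)}\,dE,
\]
and Lemma~\ref{lm:semi} gives the first bound. If $\eps$-regularity fails, then $E\ge E_p+\theta$ or $\|W\|>2+\theta$, for some $\theta>0$ depending on $\eps$. Each alternative costs a further factor $e^{-cm}$.
\end{proof}

Choose $\eps_n\to0$ so slowly that the second expectation, with $\eps=\eps_n$, tends to zero for $\beta=0$, and also for $\beta=\beta_i$ when $r<1$. Call a form \emph{good} if it is $\eps_n$-regular and has a minimizer $b$ such that every critical point other than $b$ (other than $\pm b$ for even $p$) has value at least $\min F+n^{-2}$. This property is invariant under orthogonal maps. Since $D_0=1$, Lemmas~\ref{lm:Omega} and~\ref{lm:one} and Theorem~\ref{thm:SZ} give
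\begin{equation}\label{eq:good}
\Pb(\text{a standard form is good})\to1 .
\end{equation}

\subsection{The Jacobian of the KKT system}
In this subsection $H=\operatorname{diag}(H_1,\dots,H_N)$ is deterministic and positive definite, and $B$ has the law in (P2). Put
\[
J:=H+B,\qquad A:=H^{-1}B,\qquad \Delta:=\det(I+A).
\]
By orthogonal invariance we may take $H$ diagonal. Let $t^{(i)}$ be the vector $t$ in \eqref{eq:D} for $H_i$. The entries of $A$ are independent. If $a$ is in block $i$ and $b$ is in block $j\ne i$, then $A_{ab}$ has variance $V_{ab}:=t^{(i)}_ad_{ij}$. The other entries vanish.

Expand $\Delta$ over permutations. The terms are orthogonal, and all but the identity term are centered. So $\Ex\Delta=1$. Group the permutations by the numbers $k_{ij}$ of indices sent from block $i$ to block $j\neq i$. These form a \emph{circulation}, that is, $\sum_jk_{ij}=\sum_jk_{ji}=:k_i$. Let $\pi_{ij}:=d_{ij}u_j/(\beta_iu_i)$, so that $\sum_{j\ne i}\pi_{ij}=1$. The factors $u_j/u_i$ cancel along a circulation, and we obtain
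\begin{equation}\label{eq:second}
\Ex\Delta^2=\sum_{\text{circulations}}\ \prod_i\Big[k_i!\,e_{k_i}(\beta_it^{(i)})\cdot k_i!\prod_{j\ne i}\frac{\pi_{ij}^{k_{ij}}}{k_{ij}!}\Big]\le\prod_iD_{\beta_i}(H_i).
\end{equation}
The inequality follows by summing over all arrays $(k_{ij})$ and using the multinomial theorem.

The next lemma shows that $\Ex\Delta^2$ gives the typical size of $\Delta$. It combines the truncation method of \cite{FRZ} with the negative second moment identity \cite[Lemma~A.4]{TV}. That identity says that for a matrix with linearly independent rows, $\sum\sigma_a^{-2}=\sum\operatorname{dist}_a^{-2}$. Here $\sigma_a$ are the singular values, and $\operatorname{dist}_a$ is the distance from row $a$ to the span of the other rows.

\begin{lemma}\label{lm:reverse}
We have $\frac12\log\Ex\Delta^2\le\Ex\log|\Delta|+Cn^{2/3}\log n$.
\end{lemma}
\begin{proof}
First let $Y=Y_0+G$ be $k\times k$, with $Y_0$ deterministic and $G$ standard Gaussian. Put $\ell(Y):=\frac12\sum_a\log(\sigma_a^2+k^{1/3})\ge\log|\det Y|$. This function is $\frac12k^{1/3}$-Lipschitz in the Frobenius norm. Gaussian concentration gives
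\[
\tfrac12\log\Ex(\det Y)^2\le\Ex\,\ell(Y)+k^{2/3}.
\]
Let $j:=\min\{k,\lceil k^{2/3}\rceil+1\}$, and delete $j$ rows of $Y$. In the remaining matrix, each $\operatorname{dist}_a^2$ stochastically dominates a chi-square variable with $j+1$ degrees of freedom. By interlacing, the $k-j$ largest singular values of $Y$ satisfy $\Ex\sum\sigma_a^{-2}\le k/(j-1)$ when $j<k$. For $Y$ itself, $\Pb(\operatorname{dist}_a\le t)\le t$, so $\Pb(\sigma_{\min}\le t)\le k^{3/2}t$. Treating the $j$ smallest singular values with this bound, we get
\[
\Ex\sum_a\log(1+k^{1/3}\sigma_a^{-2})\le Ck^{2/3}\log(2k).
\]
Hence $\frac12\log\Ex(\det Y)^2\le\Ex\log|\det Y|+Ck^{2/3}\log(2k)$, uniformly in $Y_0$.

Now fix all blocks of $B$ but one. Setting that block to zero leaves an almost surely invertible matrix. So $\Delta$ is a constant multiple of $\det(I+GT)$, where $G$ is the normalized free block and $T$ is fixed. A singular value decomposition of $T$ turns this into a constant multiple of a determinant $\det Y$ as above, with $k\le n$. The claimed inequality therefore holds in each block separately. For independent $g,g'$, Jensen's inequality gives
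\[
\big\|\exp\Ex_g\log|\Delta|\big\|_{L^2(g')}\le\exp\Ex_g\log\|\Delta\|_{L^2(g')}.
\]
This lets us apply the one-block inequality to the $N(N-1)$ blocks in turn.
\end{proof}

\begin{proposition}\label{pr:det}
Suppose that $\frac{c_0}{2}I\preceq H_i\preceq CI$ and that the spectral distribution of $H_i$ tends to $\nu_{p_i}$, for each $i$.
\begin{enumerate}
\item[(i)] $\Pb(\|J^{-1}\|>n^3)\to0$.
\item[(ii)] If $r<1$, then $D_{\beta_i}(H_i)=O(1)$, $\Ex\Delta^2=O(1)$ and $\Ex|\Delta|\to1$.
\item[(iii)] If $r>1$, then $\Xi>0$ and $n^{-1}\log|\Delta|\to\Xi$ in probability.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) With probability tending to one, $\|A\|\le C$. Fix $a$ in block $i$, and condition on the other rows of $A$, assumed to form a matrix of norm at most $C$. Let $v$ be a unit normal to the other rows of $I+A$, and let $v'$ be its part outside block $i$. For $b\ne a$ in block $i$ we have $v_b=-(Av')_b$. Hence $1\le|v_a|+C|v'|$. The inner product of $v$ with row $a$ of $I+A$ is Gaussian, with mean $v_a$ and variance at least $c|v'|^2/n$. Either $|v_a|\ge1/2$ or this variance is at least $c/n$. In both cases $\Pb(\operatorname{dist}_a\le n^{-2})\le Cn^{-3/2}$. By a union bound and the negative second moment identity, $\|(I+A)^{-1}\|\le n^{5/2}$ with probability tending to one.

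(ii) By \eqref{eq:var}, $\beta_i\sum_at^{(i)}_a\to r$. Since $k!\,e_k\le e_1^k$, the numbers $D_{\beta_i}(H_i)$ are bounded, and so is $\Ex\Delta^2$. As $\Ex\Delta=1$, it remains to prove $\Pb(\Delta\le0)\to0$. We use the argument of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}.

Let $P_n(z):=\det(I+zA)$. Then $\Ex|P_n(z)|^2$ is given by \eqref{eq:second} with $t^{(i)}$ replaced by $|z|^2t^{(i)}$. So the $P_n$ are tight as holomorphic functions on the disc $|z|<r^{-1/2}$.

For fixed $k$, expand $\Ex(\tr A^k)^2$ over pairs of closed walks of length $k$. A nonzero term uses every directed edge an even number of times, so it has at most $k$ edges and at most $k$ vertices. Terms with fewer than $k$ vertices contribute $O(1/n)$. In the other terms, either both walks run once around the same $k$-cycle, or each runs twice around its own $(k/2)$-cycle. Since $\tr V^l\to\tr R^l\le Nr^l$, we get
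\[
\limsup_n\Ex(\tr A^k)^2\le(kN+N^2)r^k .
\]
Let $(P,T_1,T_2,\dots)$ be any subsequential limit in law of $(P_n,\tr A,\tr A^2,\dots)$. By Newton's identities, $P(z)=\exp(-\sum_k(-z)^kT_k/k)$ as a formal series. By the last bound, the series in the exponent converges almost surely on the disc. Thus $P(1)>0$ almost surely, and $\Pb(\Delta\le0)\to0$.

(iii) Put $y_i:=\beta_i\Psi_{p_i}'(\beta_i)$. Differentiating \eqref{eq:Xi} in $\log u_j$ gives
\[
\alpha_jy_j=\sum\nolimits_{i\ne j}\alpha_iy_i\pi_{ij}.
\]
If all $y_i$ vanished, then $\beta_i\le\kappa_{p_i}$ for all $i$. This means $Ru\le u$, which contradicts $r>1$. So the displayed identity makes all $y_i$ positive, and $\Xi>0$. It also says that $(\alpha_iy_i\pi_{ij})$ is a real circulation. Integer circulations form a lattice of full rank among real ones, so there is one with $k_{ij}=n\alpha_iy_i\pi_{ij}+O(1)$.

Consider its term in \eqref{eq:second}. The multinomial probabilities are $e^{o(n)}$ by Stirling's formula. By \eqref{eq:stat}, we can choose $y=y_i+o(1)$ so that the numbers $\theta_a:=n_iy\beta_it^{(i)}_a$ satisfy $\sum_a\theta_a/(1+\theta_a)=k_i$. The ratio $e_{k_i}(\theta)/\prod_a(1+\theta_a)$ is then the probability that a sum of independent Bernoulli variables equals its mean. This is $e^{o(n)}$ by the local limit theorem. Hence, by \eqref{eq:var},
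\[
k_i!\,e_{k_i}(\beta_it^{(i)})=e^{o(n)}\frac{k_i!}{(n_iy)^{k_i}}\prod_a(1+\theta_a)=e^{n_i\Psi_{p_i}(\beta_i)+o(n)}.
\]
Laplace's method in \eqref{eq:D} gives the same rate for $D_{\beta_i}(H_i)$. So $\Ex\Delta^2=e^{2\Xi n+o(n)}$.

Finally, let $U:=\log|\Delta|-\frac12\log\Ex\Delta^2$. Then $\Ex e^{2U}=1$, so $\Ex\max\{U,0\}\le1$. By Lemma~\ref{lm:reverse}, $\Ex U\ge-o(n)$. Thus $\Ex|U|=o(n)$.
\end{proof}

The proposition holds along every sequence that satisfies its hypotheses. Its conclusions are therefore uniform over the Hessians of $\eps_n$-regular forms, and over matrices within a fixed $o(1)$ of them.

\subsection{The expected number of NEs}
\begin{proposition}\label{pr:first}
If $r<1$, then $\Ex[Z;\Omega]\le2^{N_0}+o(1)$. If $r>1$, then $\Ex[Z;\Omega]\le e^{\Xi n+o(n)}$.
\end{proposition}
\begin{proof}
Let $\mathfrak d(H):=\Ex_B|\det(I+H^{-1}B)|$, which depends only on the spectra of the blocks of $H$. Let $Z'$ count the NEs whose slices are all admissible, so that $Z=Z'$ on $\Omega$. Fix $x\in X$ and write $F_i:=F_i^x$. Let $\mc M$ be the event that every $F_i$ is admissible and is minimized at $x_i$. Apply the Kac--Rice formula, and integrate out $B$ by (P2). This gives
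\[
\Ex Z'=\vol(X)\,\mathrm{dens}_{\Phi(x)}(0)\;\Ex\big[\det H(x)\,\mathfrak d(H(x))\,\one_{\mc M}\,\big|\,\Phi(x)=0\big].
\]
The right side is also the Kac--Rice integral for the decoupled field $y\mapsto(\operatorname{grad}F_i(y_i))_i$. There it counts the $2^{N_0}$ tuples of global minimizers, with weight $\mathfrak d$, on the event that all $F_i$ are admissible. Hence
\begin{equation}\label{eq:exact}
\Ex Z'=2^{N_0}\,\Ex\big[\mathfrak d(H_{F_1},\dots,H_{F_N});\ \text{all }F_i\text{ admissible}\big].
\end{equation}
The $F_i$ are independent, and $\mathfrak d\le\prod_iD_{\beta_i}(H_{F_i})^{1/2}$ by \eqref{eq:second}. For $r>1$, the claim follows from Lemma~\ref{lm:one}.

Let $r<1$. If all $F_i$ are $\eps_n$-regular, then $\mathfrak d=1+o(1)$ by Proposition~\ref{pr:det}. The expectation of $D_{\beta_i}(H_{F_i})^{1/2}$ is $O(1)$ over $\eps_n$-regular forms. It is $o(1)$ over the other admissible forms, by the choice of $\eps_n$. So the remaining part of \eqref{eq:exact} is $o(1)$.
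\end{proof}

\section{The existence of NEs}\label{sc:exist}

To produce NEs we need higher moments, and so we need the probability of global optimality at several points at once. We do not compute it. We thicken each NE to a set of polynomially small radius, and then apply Theorem~\ref{thm:CDP} and the symmetry (P3).

\subsection{A smoothed count of NEs}
Put $\eta:=n^{-20}$, and let $v$ be the $\mu$-measure of a product of $N$ caps of Euclidean radius $\eta$. Let $\mc A_i(x)$ be the event that $F_i^x$ is good and has a minimizer within $\eta$ of $x_i$. Let $\mc A(x):=\bigcap_i\mc A_i(x)$. By (P3) and \eqref{eq:good},
\begin{equation}\label{eq:PA}
\Pb(\mc A(x))=(2^{N_0}+o(1))\,v\ge e^{-Cn\log n}.
\end{equation}
When $r>1$, fix $\eps\in(0,\Xi)$. Define
\[
w(x):=\one\{\|J(x)^{-1}\|\le n^3\}\cdot\begin{cases}\min\{|\Delta(x)|,\log n\},&r<1,\\ \one\{|\Delta(x)|\ge e^{(\Xi-\eps)n}\},&r>1,\end{cases}
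\]
and
\[
\varphi(x):=\frac{\one_{\mc A(x)}\,w(x)}{|\Gamma|\,v}.
\]
The function $\varphi$ is $\Gamma$-invariant.

\begin{lemma}\label{lm:local}
Suppose that $\Omega$ holds and $\varphi(x)>0$. Then there is an NE $z$ within $n^{-16}$ of $x$, and no other NE is within $n^{-4}$ of $z$. Moreover, uniformly,
\[
\int_{|x'-z|\le n^{-16}}\one_{\mc A(x')}\,|\Delta(x')|\,d\mu(x')\le(1+o(1))\,v .
\]
\end{lemma}
\begin{proof}
Use the orthogonal projections onto the tangent spaces at the $x_i$ as coordinates near $x$. In these coordinates, the derivatives of the $f_i$ up to order three are bounded by $C$. The map $\widetilde\Phi:=(\partial_{x_i}f_i)_i$ satisfies $|\widetilde\Phi(0)|\le C\eta$, and its derivative at $0$ is $J(x)$. So $\mathrm{id}-J(x)^{-1}\widetilde\Phi$ is a contraction of the ball of radius $cn^{-3}$. This ball contains exactly one KKT point $z$, and $|z-x|\le Cn^{-17}$.

Let $x'$ range over the coordinate ball of radius $n^{-15}$. There is a ball $U_i$ of constant radius around $x_i$ on which every $F_i^{x'}$ has Hessian at least $\frac{c_0}2I$. Consider the complement of $U_i$, or of $U_i\cup-U_i$ for even $p_i$. The minimum of $F_i^x$ on this set is attained on the boundary or at a critical point. By strong convexity and goodness, it is at least $\min F_i^x+n^{-2}$. Also $F_i^{x'}-F_i^x=O(n^{-15})$ in $C^2$. Therefore $F_i^{x'}$ has a unique critical point $b_i(x')$ in $U_i$, this point is a global minimizer, and it lies within $Cn^{-15}$ of $x_i$. In particular, $z$ is an NE.

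By the implicit function theorem, $T(x'):=x'-b(x')$ has derivative $H(x)^{-1}J(x)+O(n^{-15})$. The main term has an inverse of norm at most $Cn^3$. So $T$ is injective on the ball, and its Jacobian determinant is $(1+o(1))\Delta(x)$. For the same reason, $\Delta(x')=(1+o(1))\Delta(x)$. If $\mc A(x')$ holds, then each block of $T(x')$ has length at most $\eta$. The volume element of the coordinates is $1+o(1)$, and a change of variables finishes the proof.
\end{proof}

On $\Omega$, the lemma attaches each point with $\varphi>0$ to one NE. For a $\Gamma$-orbit $O$ of NEs, let $M(O)\geq 0$ be the integral of $\varphi\,d\mu$ over the points attached to $O$. Then
\begin{equation}\label{eq:mass}
M(O)\le1+o(1)\quad(r<1),\qquad\quad M(O)\le2e^{-(\Xi-\eps)n}\quad(r>1).
\end{equation}
Call $x,x'$ \emph{separated} if $|x-\gamma x'|\ge n^{-5}$ for all $\gamma\in\Gamma$. Two points with $\varphi>0$ are separated exactly when they are attached to different orbits. Hence
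\[
S_k:=\one_\Omega\sum_{O_1,\dots,O_k\text{ distinct}}\ \prod_{l=1}^kM(O_l)=\one_\Omega\int_{\text{pairwise separated}}\ \prod_{l=1}^k\varphi(x^l)\,d\mu^{\otimes k}.
\]

\subsection{Moments of the smoothed count}
\begin{proposition}\label{pr:moments}
For each fixed $k\ge1$, we have $\Ex S_k\to\lambda^k$, both for $r<1$ and for $r>1$.
\end{proposition}

Put $q:=n^{-1/2}\log n$. A tuple $\mathbf x=(x^1,\dots,x^k)$ is \emph{nearly orthogonal} if $|\ip{x_j^l}{x_j^{l'}}|\le q$ for all $j$ and all $l\ne l'$. These tuples are pairwise separated and have measure $1-o(1)$. The first lemma evaluates their contribution, and the next three show that other tuples are negligible.

\begin{lemma}\label{lm:orth}
Uniformly over nearly orthogonal tuples, $\Ex\prod_l\varphi(x^l)\to\lambda^k$.
\end{lemma}
\begin{proof}
By (P1) and $s_i\ge3$, Theorem~\ref{thm:CDP} applies to the slices $F_i^{x^1},\dots,F_i^{x^k}$ with $\rho=kq^3$. Use the indicators of the events $\mc A_i(x^l)$. Since $\rho\,n\log n\to0$, equation \eqref{eq:PA} and the independence of the players give
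\begin{equation}\label{eq:indep}
\Pb\Big(\bigcap\nolimits_l\mc A(x^l)\Big)=(1+o(1))\,(2^{N_0}v)^k .
\end{equation}

Next we condition on the coefficient tensors of all these slices, and assume that every $\mc A(x^l)$ holds. Fix $i$ and write
\[
f_i(x)=n_i^{-1/2}\,(x_i^{\otimes p_i})^\top G\,g(x_{-i}),\qquad g(x_{-i}):=\bigotimes\nolimits_{j\ne i}x_j^{\otimes d_{ij}},
\]
where $G$ is a standard Gaussian matrix. Let $g_l:=g(x^l_{-i})$. Let $P_l$ be the tangential derivative of $x_i^{\otimes p_i}$ at $x_i^l$, divided by $\sqrt{p_i}$. Let $Q_l$ be the tangential derivative of $g$ at $x^l_{-i}$, with its $j$th block divided by $\sqrt{d_{ij}}$. Both are isometries, and $Q_l^\top g_l=0$. Up to fixed scalar factors, the $i$th block row of $B(x^l)$ is $P_l^\top GQ_l$.

For $l\ne l'$, differentiating $\ip{g(x_{-i})}{g(x'_{-i})}=\prod_{j\ne i}\ip{x_j}{x_j'}^{d_{ij}}$ gives
\[
|Q_l^\top g_{l'}|\le Cq^{2},\qquad \|Q_l^\top Q_{l'}\|_F\le C(q^{s_i-2}+\sqrt n\,q^{s_i-1})\le C\sqrt n\,q^2 .
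\]
Likewise $\|P_l^\top P_{l'}\|_F\le C\sqrt n\,q^2$, since $p_i\ge3$. Let $\Pi$ be the orthogonal projection onto the span of the $g_l$, whose Gram matrix is $I+o(1)$. The conditioning fixes $G\Pi$, and
\[
P_l^\top GQ_l=P_l^\top G\Pi Q_l+P_l^\top G(I-\Pi)Q_l .
\]
The vector $P_l^\top Gg_{l'}$ is $\sqrt{n_i/p_i}$ times a gradient of an admissible slice, so it has length at most $C\sqrt n$. Thus the first term has Frobenius norm at most $C\sqrt n\,q^2$. The second terms are independent of $G\Pi$. Their joint covariance has the blocks $(P_l^\top P_{l'})\otimes(Q_l^\top(I-\Pi)Q_{l'})$, so it is within $Cnq^4$ of the identity in the Frobenius norm.

By the formula for the relative entropy of Gaussians and Pinsker's inequality, the conditional law of $(B(x^l))_l$ is within $C\sqrt n\,q^2=Cn^{-1/2}\log^2n$, in total variation, of the law of $k$ independent copies of $B$. The spectrum of $H_i(x^l)$ is within $C\eta$ of that of the Hessian at the minimizer. So Proposition~\ref{pr:det} shows that with independent copies, each $w(x^l)$ has mean $1+o(1)$. Since $w\le\log n$, the conditional expectation of $\prod_lw(x^l)$ is $1+o(1)$. Combine this with \eqref{eq:indep}.
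\end{proof}

For a tuple $\mathbf x$, choose $b_i^l$ uniformly among the minimizers of $F_i^{x^l}$, independently for different pairs $(i,l)$ given the game. Call an event \emph{invariant} if it is unchanged when, for any $i$, one orthogonal map acts simultaneously on the variable $x_i$ of $f_i$ and on $b_i^1,\dots,b_i^k$. The event $\Omega$ is invariant.

\begin{lemma}\label{lm:rot}
Let $\mc E(\mathbf x)$ be invariant events of probability at most $\theta$. Then
\[
\int\Pb\big(\mc E(\mathbf x),\ |b_i^l-x_i^l|\le\eta\text{ for all }i,l\big)\,d\mu^{\otimes k}(\mathbf x)\le n^C\theta\,v^k .
\]
\end{lemma}
\begin{proof}
Any $k$ unit vectors can be rotated into a fixed $k$-dimensional subspace. So there is a set $\mc Y\subset X^k$ of size at most $n^C$ that approximates every tuple, up to one orthogonal map per player, within $\eta/n$ in each vector. Let $O_1,\dots,O_N$ be independent Haar orthogonal maps. By (P3) and invariance, we may replace $b_i^l$ by $O_ib_i^l$ in the second condition of the integrand. The integrand is then at most
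\[
\theta\sum_{\mathbf y\in\mc Y}\Pb\big(|O_iy_i^l-x_i^l|\le(1+1/n)\eta\text{ for all }i,l\big).
\]
By Fubini's theorem, each summand integrates to the measure of a product of $Nk$ caps of radius $(1+1/n)\eta$. This is at most $Cv^k$.
\end{proof}

The next lemma bounds the overlap of two minimizers. Deriving such statements from the noise sensitivity of Gaussian functions is an idea from the study of chaos in spin glasses \cite{Cha,Eld}.

\begin{lemma}\label{lm:overlap}
Let $F,F'$ be jointly Gaussian standard forms on $S^m$ whose coefficient tensors have cross covariance $\rho I$. Choose minimizers $b,b'$ as above. For $0<t\le1$,
\[
\Pb\big(|\ip b{b'}|\ge|\rho|+t\big)\le2e^{-cmt^2}.
\]
\end{lemma}
\begin{proof}
Both $b$ and $b'$ are uniform on $S^m$, so $\Ex e^{\ip\theta b}\le e^{|\theta|^2/(2(m+1))}$ for $\theta\in\re^{m+1}$. Apply Theorem~\ref{thm:CDP} to $\Ex[e^{\ip\theta b}\mid F]$ and $\Ex[e^{\pm\ip\theta{b'}}\mid F']$, and use Jensen's inequality. We get
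\[
\Ex e^{\ip\theta{b\pm b'}}\le e^{(1+|\rho|)|\theta|^2/(m+1)} .
\]
Put $U:=(1\pm\ip b{b'})/(1+|\rho|)$. Averaging over a centered Gaussian $\theta$ of suitable variance gives $\Ex e^{\sigma(m+1)U/2}\le(1-\sigma)^{-(m+1)/2}$ for $0<\sigma<1$. Chernoff's bound yields $\Pb(U\ge1+t/2)\le e^{-cmt^2}$.
\end{proof}

If $x$ and $x'$ are both near equilibria, their best responses must reproduce the distances between them. This is unlikely unless the two points are nearly orthogonal.

\begin{lemma}\label{lm:pair}
Let $x,x'$ be separated, with $\max_j|\ip{x_j}{x_j'}|>q$. Let $b_i,b_i'$ be the chosen minimizers of their slices. Let $\mc E$ be the invariant event that $\Omega$ holds, all $F_i^x$ are good, and
\[
\big|\,|b_i\pm b_i'|-|x_i\pm x_i'|\,\big|\le2\eta\quad\text{for all $i$ and both signs}.
\]
Then $\Pb(\mc E)\le e^{-c\log^2n}$.
\end{lemma}
\begin{proof}
Put $q_j:=\ip{x_j}{x_j'}$. Let $\delta>0$ be a small constant, to be chosen in Case (b).

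\textbf{Case (a).} Suppose $\min_j|q_j|\le1-\delta$. Choose $i$ with $|q_i|$ maximal, so that $|q_i|>q$. Some $j\ne i$ has $|q_j|\le1-\delta$. Hence the correlation in (P1) satisfies
\[
|\rho_i|\le(1-\delta)|q_i|^{s_i-1}\le|q_i|-\delta q .
\]
On $\mc E$ we have $|\ip{b_i}{b_i'}|\ge|q_i|-C\eta\ge|\rho_i|+\delta q/2$. Lemma~\ref{lm:overlap} gives the claim.

\textbf{Case (b).} Suppose all $|q_j|>1-\delta$. Let $\gamma_j:=\operatorname{sign}q_j$. On $\mc E$, the points $(b_i,x_{-i})$ and $\gamma(b_i',x_{-i}')$ are within $C\sqrt\delta$ of each other. If $\gamma$ reverses the sign of some $f_i$, then this $f_i$ is at most $-E_{p_i}+\delta_n$ at the first point and at least $E_{p_i}-\delta_n$ at the second. For small $\delta$ this contradicts the gradient bound, and $\mc E$ is empty. So we may assume $\gamma\in\Gamma$. After replacing $(x',b')$ by $(\gamma x',\gamma b')$, we have
\[
n^{-5}\le\ell:=|x-x'|\le C\sqrt\delta .
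\]

Let $\tau_j$ be the projection of $x_j'$ onto the tangent space at $x_j$. Put $\omega_j:=|\tau_j|^2$, so that $\ell^2/2\le\sum_j\omega_j\le\ell^2$. Let $H_i$ be the Hessian of $F_i^x$ at $b_i$, and let
\[
\xi_i:=\sum\nolimits_{j\ne i}B_{ij}(b_i,x_{-i})\,\tau_j .
\]
Let $\tau_i'$ be the projection of $b_i'$ onto the tangent space at $b_i$. On $\mc E$ we have $|\tau_i'|=|\tau_i|+O(\ell^2)$, since $\eta\le\ell^2$. The gradient of $f_i$ in its own variable vanishes at both $(b_i,x_{-i})$ and $(b_i',x_{-i}')$. Taylor's formula gives $H_i\tau_i'+\xi_i=O(\ell^2)$. Hence
\begin{equation}\label{eq:repro}
|H_i^{-1}\xi_i|^2=\omega_i+O(\ell^3)\quad\text{on }\mc E,
\end{equation}
with a constant that does not depend on $\delta$.

Now condition on the good slices $F_i^x$ and on the $b_i$. By (P2), $\xi_i$ is an isotropic Gaussian vector whose entries have variance $\frac{p_i}{n_i}\sum_{j\ne i}d_{ij}\omega_j$. By \eqref{eq:var}, the mean of $|H_i^{-1}\xi_i|^2$ is $(1+o(1))(R\omega)_i$. Since $H_i\succeq c_0I$, Gaussian concentration shows that, with probability at least $1-e^{-cn}$,
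\begin{equation}\label{eq:ampl}
\big|\,|H_i^{-1}\xi_i|^2-(R\omega)_i\,\big|\le\delta\ell^2\quad\text{for all }i .
\end{equation}
If \eqref{eq:repro} and \eqref{eq:ampl} both hold, then $|\omega-R\omega|\le C\sqrt\delta\,\ell^2$. On the other hand, pairing with the positive left Perron vector of $R$ gives $|\omega-R\omega|\ge c\,|1-r|\,\ell^2$. Since $r\ne1$, these bounds are incompatible for small $\delta$. Thus $\Pb(\mc E)\le e^{-cn}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:moments}]
We have $\prod_l\varphi(x^l)\le v^{-k}\log^kn$. When this product is positive, the chosen minimizers satisfy $|b_i^l-x_i^l|\le\eta$ for all $i,l$ with conditional probability at least $2^{-Nk}$. For a pairwise separated tuple that is not nearly orthogonal, take an offending pair and let $\mc E(\mathbf x)$ be the event of Lemma~\ref{lm:pair}. By Lemma~\ref{lm:rot}, such tuples contribute at most $n^Ce^{-c\log^2n}=o(1)$ to $\Ex S_k$. The same lemma, with the complement of $\Omega$ as the event, shows that dropping $\one_\Omega$ costs at most $n^Ce^{-n}$. What remains is the integral over nearly orthogonal tuples. It tends to $\lambda^k$ by Lemma~\ref{lm:orth}.
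\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y:=\one_\Omega Z/|\Gamma|$, and recall that $\Pb(\Omega)\to1$.

(i) By \eqref{eq:mass}, there is a sequence $\theta_n\downarrow0$ with $M(O)\le1+\theta_n$ for all orbits. By Propositions~\ref{pr:first} and~\ref{pr:moments},
\[
\Ex\Big[\sum\nolimits_O\big(1+\theta_n-M(O)\big);\,\Omega\Big]=(1+\theta_n)\Ex Y-\Ex S_1\le o(1).
\]
The summands are nonnegative, so $\max_O|M(O)-1|\to0$ in probability. The sequence $Y$ is tight. Hence
\[
S_k-Y(Y-1)\cdots(Y-k+1)\to0\quad\text{in probability}.
\]
Since $M(O)\le2$, we have $\max\{S_1-2k,0\}^k\le S_k\le S_1^k$. By Proposition~\ref{pr:moments}, every moment of $S_1$ is bounded, so each sequence $S_k$ is uniformly integrable. Every subsequential limit of $Y$ therefore has the factorial moments $\lambda^k$. These determine the Poisson law with mean $\lambda$.

(ii) Proposition~\ref{pr:det} gives $\Xi>0$. By \eqref{eq:mass}, $S_1^2\le S_2+2e^{-(\Xi-\eps)n}S_1$. So Proposition~\ref{pr:moments} gives $\Ex S_1\to\lambda$ and $\operatorname{Var}S_1\to0$. With probability tending to one,
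\[
Z\ge Y\ge\tfrac12e^{(\Xi-\eps)n}S_1\ge\tfrac\lambda4e^{(\Xi-\eps)n}.
\]
By Proposition~\ref{pr:first} and Markov's inequality, also $Z\le e^{(\Xi+\eps)n}$ with probability tending to one. As $\eps$ is arbitrary, the proof is complete.
\end{proof}

\section{Examples}\label{sc:ex}

\begin{example}\label{ex:equal}
Let all $d_{ij}=d\ge3$. Then $r=(N-1)d/\kappa_d$. By \eqref{eq:const}, $r<1$ holds exactly when $\chi(Nd-2)>1/d$, that is,
\begin{equation}\label{eq:crit}
\frac{Nd-1}{Nd-2}\log(Nd-1)-1>N-\frac2d .
\end{equation}
Equality is impossible because $\log(Nd-1)$ is irrational. So Theorem~\ref{thm:main} covers every $N\ge2$ and $d\ge3$. If \eqref{eq:crit} holds, the Poisson mean is $\lambda=1$ for even $d$ and $\lambda=2^{1-N}$ for odd $d$. If it fails and all $n_i$ are equal, then
\[
\Xi=\frac12\log(Nd-1)-\frac{E_d^2}{2}\cdot\frac{Nd-2}{(N+1)d-2}.
\]
Indeed, $\Psi_d$ is nondecreasing and convex in $\log\beta$ by Lemma~\ref{lm:semi}, and $\prod_i\beta_i(u)\ge((N-1)d)^N$ by the inequality of the means. So a constant vector $u$ is optimal in \eqref{eq:Xi}. Since $\kappa_d\sim d\log d$, for large $d$ about $\log d$ players are needed to make an NE asymptotically certain.
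\end{example}

\begin{example}\label{ex:two}
Take $N=2$ in Example~\ref{ex:equal}. For $d=3,\dots,8$, the left side of \eqref{eq:crit} is approximately $1.012$, $1.270$, $1.472$, $1.638$, $1.779$, $1.901$. It increases with $d$ and exceeds $2$ for $d\ge11$. The right side is $2-2/d$. So \eqref{eq:crit} holds exactly for $d\ge7$. Table~\ref{tab:two} lists rounded values of the constants.
\end{example}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c||c|c|c|c|c|c}
$d$&3&4&5&6&7&8\\ \hline\hline
$r$&3.67&1.89&1.33&1.06&0.90&0.79\\ \hline
$\lim\Pb(Z>0)$&1&1&1&1&$1-e^{-1/2}$&$1-e^{-1}$\\ \hline
$\Xi$ (for $n_1=n_2$)&0.020&0.0073&0.0018&0.00008&0&0
\end{tabular}
\smallskip
\caption{Two players with objectives of bidegree $(d,d)$.}\label{tab:two}
\end{table}

\begin{remark}
Let all $n_i$ be equal in Example~\ref{ex:equal}. For generic data of the same degrees, the formula of \cite{NRT} gives $(Nd-1)^{n+o(n)}$ complex KKT points. This count shows no threshold, while the output of the selection stage in \cite{LT} does. For $r<1$, only boundedly many points survive in probability, and the correct output is ``no equilibrium'' with limiting probability $e^{-\lambda}$. For $r>1$ this output has vanishing probability, and the list of all NEs is itself exponentially long.
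\end{remark}

\section{Conclusions and discussions}

For Gaussian games of polynomials on spheres, the degrees alone decide whether NEs are rare or abundant in high dimension. We have determined the limit law in the first case and the growth rate in the second. These statements are asymptotic, and the small exponents in Table~\ref{tab:two} suggest that large dimensions are needed to see the transition numerically.

Theorem~\ref{thm:main} does not cover $r=1$, the low degrees excluded by \eqref{eq:assume}, or inhomogeneous objectives. Nor does it cover coupled constraints. For random constraints that share the symmetry (P3), the idea behind \eqref{eq:exact} still applies, but the Lagrange multipliers enter the Jacobian of the best responses. We leave open where the threshold lies for such generalized NEPs.

\begin{thebibliography}{99}
\bibitem{AGZ} G. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.
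\bibitem{ABC} A. Auffinger, G. Ben Arous and J. \v{C}ern\'y, Random matrices and complexity of spin glasses, \emph{Comm. Pure Appl. Math.} 66 (2013).
\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{BCG} C. Bordenave, D. Chafa\"i and D. Garc\'ia-Zelada, Convergence of the spectral radius of a random matrix through its characteristic polynomial, \emph{Probab. Theory Related Fields} 182 (2022).
\bibitem{Cha} S. Chatterjee, \emph{Superconcentration and Related Topics}, Springer, 2014.
\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris, Improved H\"older and reverse H\"older inequalities for Gaussian random vectors, \emph{Adv. Math.} 280 (2015); arXiv:1306.2410.
\bibitem{DDM} C. Daskalakis, A. Dimakis and E. Mossel, Connectivity and equilibrium in random games, \emph{Ann. Appl. Probab.} 21 (2011).
\bibitem{DM} J.-P. Dedieu and G. Malajovich, On the number of minima of a random polynomial, \emph{J. Complexity} 24 (2008).
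\bibitem{Dresher} M. Dresher, Probability of a pure equilibrium point in $n$-person games, \emph{J. Combin. Theory} 8 (1970).
\bibitem{Ehr} A. Ehrhard, Sym\'etrisation dans l'espace de Gauss, \emph{Math. Scand.} 53 (1983).
\bibitem{Eld} R. Eldan, A simple approach to chaos for $p$-spin models, \emph{J. Stat. Phys.} 181 (2020).
\bibitem{FRZ} S. Friedland, B. Rider and O. Zeitouni, Concentration of permanent estimators for certain large matrices, \emph{Ann. Appl. Probab.} 14 (2004).
\bibitem{Fyo} Y. Fyodorov, Topology trivialization transition in random non-gradient autonomous ODEs on a sphere, \emph{J. Stat. Mech.} (2016).
\bibitem{FK} Y. Fyodorov and B. Khoruzhenko, Nonlinear analogue of the May--Wigner instability transition, \emph{Proc. Natl. Acad. Sci. USA} 113 (2016).
\bibitem{GGN} K. Goldberg, A. Goldman and M. Newman, The probability of an equilibrium point, \emph{J. Res. Nat. Bur. Standards} 72B (1968).
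\bibitem{HS} B. Huang and M. Sellke, A constructive proof of the spherical Parisi formula, preprint, 2023.
\bibitem{LLR} B. Lacroix-A-Chez-Toine, P. Le Doussal and V. Ros, Typical number and stability of equilibria in large non-reciprocal complex systems, arXiv:2611.08324.
\bibitem{LT} K. Lee and X. Tang, On the polyhedral homotopy method for solving generalized Nash equilibrium problems of polynomials, arXiv:2208.03931.
\bibitem{McL} A. McLennan, The expected number of Nash equilibria of a normal form game, \emph{Econometrica} 73 (2005).
\bibitem{MB} A. McLennan and J. Berg, Asymptotic expected number of Nash equilibria of two-player normal form games, \emph{Games Econom. Behav.} 51 (2005).
\bibitem{NRT} J. Nie, K. Ranestad and X. Tang, Algebraic degrees of generalized Nash equilibrium problems, arXiv:2208.00357.
\bibitem{NT} J. Nie and X. Tang, Nash equilibrium problems of polynomials, arXiv:2006.09490.
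\bibitem{PV} G. Paouris and P. Valettas, A Gaussian small deviation inequality for convex functions, \emph{Ann. Probab.} 46 (2018).
\bibitem{Powers} I. Powers, Limiting distributions of the number of pure strategy Nash equilibria in $N$-person games, \emph{Internat. J. Game Theory} 19 (1990).
\bibitem{RS} Y. Rinott and M. Scarsini, On the number of pure strategy Nash equilibria in random games, \emph{Games Econom. Behav.} 33 (2000).
\bibitem{SZ} E. Subag and O. Zeitouni, The extremal process of critical points of the pure $p$-spin spherical spin glass model, \emph{Probab. Theory Related Fields} 168 (2017); arXiv:1509.03098.
\bibitem{TV} T. Tao and V. Vu, Random matrices: universality of ESDs and the circular law (with an appendix by M. Krishnapur), \emph{Ann. Probab.} 38 (2010).
\end{thebibliography}

\end{document}
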